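\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Stable Functional Central Limit Theorem for
Combined Cross-Section and Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Kuersteiner and Mazzocco showed that a panel of fixed length and a long
time series that share aggregate shocks obey a joint functional central limit
theorem, stably with respect to those shocks. They assume martingale
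difference conditions (relaxed for the time series up to the end of the
panel), bounded moments of order $2+\delta$, and convergence of sample second
moments to limits that are determined by the shocks and smooth in the sample
fraction. We give a short, self-contained proof under the same assumptions.
One pathwise inequality bounds the error in the characteristic function. The
bound is unchanged by predictable changes of sign, so the reflection principle
yields tightness from the same inequality. The summands are never centered or
truncated, and no martingale limit theorem or martingale inequality is
invoked.
\end{abstract}

\section{Introduction}

When a model is estimated from both micro data and an aggregate time series,
the two samples are exposed to the same shocks and cannot be treated as
independent. Hahn, Kuersteiner and Mazzocco (2016, henceforth HKM) supply the
limit theory for this situation.\footnote{We follow the revised version of
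their paper, whose title mentions aggregate productivity shocks. Conditions
1--3, Theorem 1 and Corollary 1 below carry the same numbers as there.} Their
main theorem concerns the sum of the scores of a short panel and the partial
sum process of the scores of a time series. Under martingale type conditions,
moment bounds and laws of large numbers for the second moments, the two
converge jointly to a mixed Gaussian limit. The convergence is stable, in the
sense of R\'{e}nyi (1963), with respect to the shocks. HKM's results on
estimators, stationary or with a unit root, rest on this theorem.

HKM begin their proof by subtracting conditional means. They obtain the finite
dimensional limits from Kuersteiner and Prucha (2013, Theorem 1), a variant of
the martingale central limit theorem (CLT) of Hall and Heyde (1980, Theorem
3.2). Tightness takes a separate argument, modeled on Billingsley (1968), that
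truncates the summands and applies Doob's inequalities in $L^{2}$ and $L^{4}$.
Hahn, Kuersteiner and Mazzocco (2019) have a simpler argument for joint
convergence, but it requires conditional independence of the two samples.

After centering, one can also appeal to general functional limit theorems for
martingales, such as those in Jacod and Shiryaev (2003) or H\"{a}usler and
Luschgy (2015). The work then lies in the quoted theorem. Whitt (2007) surveys
the proofs for a constant limiting covariance, and R\'{e}millard and
Vaillancourt (2023) treat random limits. The most economical complete argument
that we can assemble from the literature has three separate parts. One centers
the summands, applies the product method of McLeish (1974) to a stopped array,
and proves tightness with a martingale inequality. The last step can use
Burkholder's inequality, as in the short proof of Rootz\'{e}n (1983), or an
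inequality of Doob's type together with the finite dimensional limits, as in
Brown (1971); see also Aldous (1989).

This paper replaces all three parts by one elementary inequality, Lemma
\ref{L1}, which is used twice. The lemma bounds the distance between the
characteristic function of an adapted sum and that of a mixed normal law. It
needs neither centered nor bounded summands, and so gives the finite
dimensional limits directly. Moreover, the bound stays the same when the path
is reflected at its first exit from an interval. The reflected sum therefore
has the same limit as the original one, and tightness follows in a few lines.

The ingredients have a long history. Comparing $e^{\im x}$ with
$(1+\im x)e^{-x^{2}/2}$ is McLeish's (1974) device. Telescoping while keeping
track of the variance still to come goes back to Lindeberg (1922), and
pathwise versions appear as hedging arguments in Bick (1995) and Shafer and
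Vovk (2001). Limiting variances that are known at the start of the filtration
were used by Eagleson (1975). The bounds closest to Lemma \ref{L1} that we
know are in Brasoveanu (2027, Propositions 1 and 5). They concern bounded
martingale differences and a constant limiting variance, and they require
either a bound on the sum of squares or a stopping argument. Reflection is the
classical proof of L\'{e}vy's maximal inequality for symmetric summands, and
Chaumont and Vostrikova (2009) study processes whose law is exactly invariant
under it. Our contribution is the form of Lemma \ref{L1}, which makes
centering and localization unnecessary, and the use of its sign invariance to
prove tightness without any symmetry assumption. We have not seen this
argument elsewhere.

Section \ref{sec-model} fixes the notation. Section \ref{sec-limit} states the
conditions and the theorem and explains where the proof saves work. All proofs
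are in the Appendix.

\section{Model and Probability Space\label{sec-model}}

The panel consists of observations $y_{it}$ on units $i=1,\ldots,n$ at dates
$t=1,\ldots,T$, with $T$ fixed. The time series $z_{t}$ is observed at dates
$t=\tau_{0}+1,\ldots,\tau_{0}+\tau$. The integer $\tau_{0}$ may depend on
$\tau$ in any way, which covers both the forward and the backward asymptotics
of HKM. Limits are taken along an arbitrary sequence of pairs $(n,\tau)$ with
$\min(n,\tau)\rightarrow\infty$. All variables are defined on one probability
space, and $\CC=\sigma(\nu_{1},\ldots,\nu_{T})$ is the $\sigma$-field of the
aggregate shocks that occur during the panel.

Put $t_{0}=\min(1,\tau_{0})$ and number the pairs $(t,i)$ lexicographically by
\[
q(t,i)=(t-t_{0})n+i,\qquad t_{0}\leq t\leq\max(T,\tau_{0}+\tau),\quad1\leq
i\leq n.
\]
This index runs through $1,\ldots,N$ for some $N=N(n,\tau)$, and
$q(t,1)-1=q(t-1,n)$ for $t>t_{0}$. For each $(n,\tau)$ there is a filtration
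\begin{equation}
\CC=\G_{0}\subset\G_{1}\subset\cdots\subset\G_{N},\label{filt}
\end{equation}
whose dependence on $(n,\tau)$ we suppress. In HKM, $\G_{q(t,i)}$ is generated
by $\CC$, the $z_{s}$ with $t_{0}\leq s\leq t$, and the $y_{js}$, observed or
not, with $1\leq q(s,j)\leq q(t,i)$. Only (\ref{filt}) will be used.

\section{Joint Panel-Time Series Limit Theory\label{sec-limit}}

Let $\psi_{n,it}^{y}\in\R^{k_{\theta}}$ and $\psi_{\tau,t}^{\nu}\in
\R^{k_{\rho}}$ be random vectors indexed by the two samples. In applications
they are scores or moment functions at the true parameter. With $[a]$ denoting
the integer part of $a$, define for $r\in[0,1]$
\[
X_{n\tau}^{y}=\frac{1}{\sqrt{n}}\sum_{t=1}^{T}\sum_{i=1}^{n}\psi_{n,it}^{y},
\qquad X_{n\tau}^{\nu}(r)=\frac{1}{\sqrt{\tau}}\sum_{t=\tau_{0}+1}^{\tau
_{0}+[\tau r]}\psi_{\tau,t}^{\nu},\qquad X_{n\tau}(r)=
\begin{bmatrix}
X_{n\tau}^{y}\\
X_{n\tau}^{\nu}(r)
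\end{bmatrix}.
\]
The next three conditions are those of HKM.

\begin{condition}
\label{C1}There are constants $\delta>0$ and $C<\infty$ such that, for all
$n$ and $\tau$, all $i\leq n$, and all dates $t$ in the relevant
sample:\newline
i) $\psi_{n,it}^{y}$ is $\G_{q(t,i)}$-measurable;\newline
ii) $\psi_{\tau,t}^{\nu}$ is $\G_{q(t,i)}$-measurable;\newline
iii) $E\Vert\psi_{n,it}^{y}\Vert^{2+\delta}\leq C$;\newline
iv) $E\Vert\psi_{\tau,t}^{\nu}\Vert^{2+\delta}\leq C$;\newline
v) $E[\psi_{n,it}^{y}\mid\G_{q(t,i)-1}]=0$;\newline
vi) $E[\psi_{\tau,t}^{\nu}\mid\G_{q(t-1,i)}]=0$ if $t>T$;\newline
vii) the $L^{2}$ norm of $E[\psi_{\tau,t}^{\nu}\mid\G_{q(t-1,i)}]$ is at most
$C|t|^{-(1+\delta)/2}$ if $t<0$.
\end{condition}

\begin{remark}
\label{R1}Each of (iii), (iv) and (vii) remains true, with a larger $C$ if
necessary, when $\delta$ is lowered. Using one $\delta$ for all three is
therefore no restriction, and we may assume that $\delta<1$.
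\end{remark}

\begin{condition}
\label{C2}i) For each $r\in[0,1]$,
\[
\frac{1}{\tau}\sum_{t=\tau_{0}+1}^{\tau_{0}+[\tau r]}\psi_{\tau,t}^{\nu}
\psi_{\tau,t}^{\nu\prime}\overset{p}{\rightarrow}\Omega_{\nu}(r),
\]
a $\CC$-measurable matrix that is a.s.\ positive definite when $r>0$.\newline
ii) The map $r\mapsto\Omega_{\nu}(r)$ is bounded and has a continuous, a.s.\
positive definite derivative $\dot{\Omega}_{\nu}(r)$.\footnote{It is enough to
assume this on $(0,1]$. Fatou's lemma and Condition \ref{C1}(iv) give
$E[\operatorname{tr}\Omega_{\nu}(r)]=O(r)$, so by monotonicity $\Omega_{\nu
}(0+)=0=\Omega_{\nu}(0)$ a.s. In either case $\Omega_{\nu}(r)=\int_{0}^{r}
\dot{\Omega}_{\nu}(s)ds$.}\newline
iii) For some constant $M$, almost surely $\lambda^{\prime}\dot{\Omega}_{\nu
}(r)\lambda\leq M$ for all $r$ and all unit vectors $\lambda$.
\end{condition}

\begin{condition}
\label{C3}For $t=1,\ldots,T$,
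\[
\frac{1}{n}\sum_{i=1}^{n}\psi_{n,it}^{y}\psi_{n,it}^{y\prime}
\overset{p}{\rightarrow}\Omega_{ty},
\]
a $\CC$-measurable and a.s.\ positive definite matrix. Write $\Omega_{y}
=\sum_{t=1}^{T}\Omega_{ty}$.
\end{condition}

\subsection{Stable Functional CLT}

Let $D$ be the space of right continuous functions with left limits from
$[0,1]$ to $\R^{k_{\theta}+k_{\rho}}$, and put $\Vert x\Vert_{\infty}=\sup
_{r}\max_{l}|x_{l}(r)|$. We give $D$ the Skorohod metric
\[
d(x,y)=\inf_{h}\max\Big(\sup_{r}|h(r)-r|,\ \Vert x\circ h-y\Vert_{\infty
}\Big)\leq\Vert x-y\Vert_{\infty},
\]
where $h$ ranges over the increasing homeomorphisms of $[0,1]$. Let $B$ be a
random element of $D$ on an extension of the probability space. Then
$X_{n\tau}\Rightarrow B$ ($\CC$-stably) means that
\begin{equation}
E[\zeta f(X_{n\tau})]\rightarrow E[\zeta f(B)]\label{stable}
\end{equation}
for every bounded $\CC$-measurable $\zeta$ and every bounded continuous
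$f:D\rightarrow\R$. The definition for random vectors is the same.

\begin{theorem}
[Hahn, Kuersteiner and Mazzocco]\label{FCLT}Under Conditions \ref{C1},
\ref{C2} and \ref{C3}, as $n,\tau\rightarrow\infty$ with $T$ fixed,
$X_{n\tau}\Rightarrow B$ ($\CC$-stably), where
\[
B(r)=
\begin{bmatrix}
B_{y}(1)\\
B_{\nu}(r)
\end{bmatrix},
\qquad B_{y}(1)=\Omega_{y}^{1/2}W_{y}(1),\qquad B_{\nu}(r)=\int_{0}^{r}
\dot{\Omega}_{\nu}(s)^{1/2}dW_{\nu}(s),
\]
and $(W_{y},W_{\nu})$ is a standard Brownian motion in $\R^{k_{\theta}
+k_{\rho}}$ that is independent of $\CC$.
\end{theorem}

\begin{proof}
See Appendix \ref{app-main}.
\end{proof}

\begin{remark}
The relative growth of $n$ and $\tau$ is unrestricted. The two samples need
not be independent given $\CC$, and the filtrations for different $(n,\tau)$
need not be nested.
\end{remark}

For trend stationary models only the endpoint of the process is needed.

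\begin{corollary}
\label{Cor}Let Conditions \ref{C1} and \ref{C3} hold, together with Condition
\ref{C2}(i) at $r=1$. As $n,\tau\rightarrow\infty$ with $T$ fixed,
$X_{n\tau}(1)\overset{d}{\rightarrow}\Omega^{1/2}W$ ($\CC$-stably), where
$\Omega=\operatorname{diag}(\Omega_{y},\Omega_{\nu}(1))$ and $W$ is a standard
normal vector independent of $\CC$.
\end{corollary}

\begin{proof}
See Appendix \ref{app-cor}.
\end{proof}

\subsection{Intuition}

Consider partial sums $S_{q}=\xi_{1}+\cdots+\xi_{q}$ and sums of squares
$V_{q}=\xi_{1}^{2}+\cdots+\xi_{q}^{2}$, where $V_{N}$ is close to a
$\CC$-measurable variable $v$. McLeish's method works with the product
$\prod_{q}(1+\im\xi_{q})$. This product is a martingale only after the
$\xi_{q}$ are centered, and centering changes the sums of squares, whose limit
must then be checked again. The product is also unbounded. One therefore stops
the array when $V_{q}$ becomes large, proves uniform integrability, and
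removes the stopping by a further approximation if $v$ is unbounded.

We work instead with
\[
Z_{q}=\exp\left(\im S_{q}-\tfrac{1}{2}(v-V_{q})^{+}\right).
\]
This process starts at $e^{-v/2}$ and ends near $e^{\im S_{N}}$, and the
positive part keeps its modulus at most one. Its increments are $\im
Z_{q-1}\xi_{q}$ up to two errors. One is a Taylor remainder. The other arises
once $V_{q}$ has passed $v$, and together with the discrepancy at the endpoint
it contributes at most $|V_{N}-v|/2$. Because $|Z_{q-1}|\leq1$, a non-zero
conditional mean of $\xi_{q}$ costs no more than its $L^{1}$ norm. Thus
neither localization nor centering is needed.

For tightness, reverse the signs of all summands after $|S_{q}|$ first exceeds
$\varepsilon$, and call the new total $S^{\ast}$. The value at the exit is the
average of $S_{N}$ and $S^{\ast}$, so one of these two exceeds $\varepsilon$
in absolute value. Without symmetry, $S^{\ast}$ need not have the law of
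$S_{N}$. It does have the same limit law, because none of the error terms just
described depends on the signs. This takes the place of the inequalities of
Doob and Burkholder.

\section{Summary}

Under HKM's own conditions, their joint stable functional CLT follows from one
bound on characteristic functions. Applied to linear combinations of the
scores, the bound gives the finite dimensional limits. Applied to reflected
sums, it controls the oscillation of the paths. The structure of the two
samples enters only through three short estimates, one for each term of the
bound.

\appendix

\begin{center}
{\Large Appendix}
\end{center}

\section{Proofs for Section \ref{sec-limit}}

Apart from Taylor's formula and basic properties of expectations, we use four
textbook facts.

\begin{enumerate}
\item[(F1)] Random vectors converge in distribution if their characteristic
functions converge pointwise to that of the limit (van der Vaart, 1998,
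Theorem 2.13).

\item[(F2)] In a metric space, $Y_{m}$ converges in distribution to $Y$ if and
only if $Ef(Y_{m})\rightarrow Ef(Y)$ for all bounded Lipschitz $f$. In that
case $\limsup P(Y_{m}\in F)\leq P(Y\in F)$ for every closed set $F$ (van der
Vaart, 1998, Lemma 18.9).

\item[(F3)] A sequence that converges in probability and is bounded in $L^{s}$
for some $s>1$ converges in $L^{1}$.

\item[(F4)] For a bounded, measurable, non-random matrix function $H$ and a
standard Brownian motion $W$, the process $\int_{0}^{r}H\,dW$ has continuous
paths and independent centered Gaussian increments, with covariance $\int
_{a}^{b}HH^{\prime}ds$ over $[a,b]$.
\end{enumerate}

\subsection{Auxiliary Results}

Fix $p\in(2,3]$. Let $\xi_{1},\ldots,\xi_{N}$ be real random variables in
$L^{p}$, adapted to a filtration as in (\ref{filt}), and let $v\geq0$ be
integrable and $\CC$-measurable. Write $S_{q}=\sum_{j\leq q}\xi_{j}$ and
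$V_{q}=\sum_{j\leq q}\xi_{j}^{2}$, with $S_{0}=V_{0}=0$, and define
\[
R_{1}=\sum_{q=1}^{N}E\big|E[\xi_{q}\mid\G_{q-1}]\big|,\qquad R_{2}
=E|V_{N}-v|,\qquad R_{3}=\sum_{q=1}^{N}E|\xi_{q}|^{p}.
\]

\begin{lemma}
\label{L1}For every $A\in\CC$ and $u\in\R$,
\[
\left|E\left[1_{A}\big(e^{\im uS_{N}}-e^{-u^{2}v/2}\big)\right]\right|
\leq|u|R_{1}+\tfrac{1}{2}u^{2}R_{2}+3|u|^{p}R_{3}.
\]
\end{lemma}

\begin{proof}
Replacing $(\xi_{q},v)$ by $(u\xi_{q},u^{2}v)$, we may take $u=1$. For real
$x$ and $0\leq a\leq x^{2}$,
\begin{equation}
\big|e^{\im x}-(1+\im x)e^{-a/2}\big|\leq\tfrac{1}{2}(x^{2}-a)+3|x|^{p}.
\label{taylor}
\end{equation}
Indeed, if $|x|>1$ the left side is at most $2+|x|\leq3|x|^{p}$. If $|x|\leq
1$, the expression inside the modulus equals
\[
-\tfrac{1}{2}(x^{2}-a)+\big(e^{\im x}-1-\im x+\tfrac{1}{2}x^{2}\big)
-\big(e^{-a/2}-1+\tfrac{1}{2}a\big)+\im x\big(1-e^{-a/2}\big),
\]
and the last three terms contribute at most $|x|^{3}/6+a^{2}/8+|x|a/2\leq
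|x|^{3}\leq|x|^{p}$.

Put $w_{q}=(v-V_{q})^{+}$ and $Z_{q}=\exp(\im S_{q}-w_{q}/2)$. Then $Z_{q}$ is
$\G_{q}$-measurable, $|Z_{q}|\leq1$, $Z_{0}=e^{-v/2}$, and $|e^{\im S_{N}
}-Z_{N}|\leq w_{N}/2$. With $a_{q}=w_{q-1}-w_{q}\in[0,\xi_{q}^{2}]$,
\[
Z_{q}-Z_{q-1}-\im Z_{q-1}\xi_{q}=e^{\im S_{q-1}-w_{q}/2}\left(e^{\im\xi_{q}
}-(1+\im\xi_{q})e^{-a_{q}/2}\right).
\]
Apply (\ref{taylor}) and sum over $q$. Since
\[
w_{N}+\sum_{q}(\xi_{q}^{2}-a_{q})=V_{N}-v+2w_{N}=|V_{N}-v|,
\]
we obtain, at every sample point,
\[
\Big|e^{\im S_{N}}-e^{-v/2}-\im\sum_{q}Z_{q-1}\xi_{q}\Big|\leq\tfrac{1}
{2}|V_{N}-v|+3\sum_{q}|\xi_{q}|^{p}.
\]
Multiply by $1_{A}$ and take expectations. The variable $1_{A}Z_{q-1}$ is
$\G_{q-1}$-measurable with modulus at most one, so $|E[1_{A}Z_{q-1}\xi
_{q}]|\leq E|E[\xi_{q}\mid\G_{q-1}]|$. The claim follows.
\end{proof}

\begin{lemma}
\label{L2}Consider a sequence of such families $(\xi_{q},\G_{q})_{q\leq N}$,
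all with the same $v$, along which $R_{1},R_{2},R_{3}\rightarrow0$. Then, for
every $\varepsilon>0$,
\[
\limsup P\Big(\max_{q\leq N}|S_{q}|>\varepsilon\Big)\leq6E[v^{2}
]/\varepsilon^{4}.
\]
\end{lemma}

\begin{proof}
Let $s_{q}=1$ if $|S_{j}|\leq\varepsilon$ for all $j<q$, and $s_{q}=-1$
otherwise. Put $S^{\ast}=\sum_{q}s_{q}\xi_{q}$. As $s_{q}$ is a
$\G_{q-1}$-measurable sign, the family $(s_{q}\xi_{q})$ is adapted and has the
same $R_{1},R_{2},R_{3}$ as $(\xi_{q})$. By Lemma \ref{L1} and (F1), both
$S_{N}$ and $S^{\ast}$ converge in distribution to $\sqrt{v}\,U$, where $U$ is
standard normal and independent of $v$.

If $\max_{q}|S_{q}|>\varepsilon$ and $m$ is the first index with
$|S_{m}|>\varepsilon$, then $S_{N}+S^{\ast}=2S_{m}$. Hence
\[
P\Big(\max_{q}|S_{q}|>\varepsilon\Big)\leq P(|S_{N}|\geq\varepsilon
)+P(|S^{\ast}|\geq\varepsilon).
\]
By (F2), Markov's inequality and $EU^{4}=3$, the upper limit of the right side
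is at most $2P(\sqrt{v}\,|U|\geq\varepsilon)\leq6E[v^{2}]/\varepsilon^{4}$.
\end{proof}

\subsection{Proof of Theorem \ref{FCLT}\label{app-main}}

Take $\delta<1$, as Remark \ref{R1} allows, and let $p=2+\delta$. Fix an
integer $k\geq1$ and put $r_{j}=j/k$. For a function $x$ on $[0,1]$ write
$\Delta_{j}x=x(r_{j})-x(r_{j-1})$, and let $\pi_{k}x$ be the step function
$r\mapsto x([kr]/k)$.

\subparagraph{(a) Finite Dimensional Convergence}

Fix $\lambda_{0}\in\R^{k_{\theta}}$ and $\lambda_{1},\ldots,\lambda_{k}
\in\R^{k_{\rho}}$. For $q=q(t,i)$ let $\xi_{q}=\alpha_{q}+\beta_{q}$, where
\begin{align*}
\alpha_{q} & =n^{-1/2}\lambda_{0}^{\prime}\psi_{n,it}^{y} & & \text{if }1\leq
t\leq T,\\
\beta_{q} & =\tau^{-1/2}\lambda_{j}^{\prime}\psi_{\tau,t}^{\nu} & & \text{if
}i=1\text{ and }[\tau r_{j-1}]<t-\tau_{0}\leq[\tau r_{j}],\quad1\leq j\leq k,
\end{align*}
and each is zero in all other cases. The $\xi_{q}$ are adapted by Condition
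\ref{C1}(i) and (ii). Their sum, and the variable $v$ that we use, are
\[
S_{N}=\lambda_{0}^{\prime}X_{n\tau}^{y}+\sum_{j=1}^{k}\lambda_{j}^{\prime
}\Delta_{j}X_{n\tau}^{\nu},\qquad v=\lambda_{0}^{\prime}\Omega_{y}\lambda
_{0}+\sum_{j=1}^{k}\lambda_{j}^{\prime}(\Delta_{j}\Omega_{\nu})\lambda_{j}.
\]
At most $nT$ of the $\alpha_{q}$ and $\tau$ of the $\beta_{q}$ are non-zero.
By Condition \ref{C1}(iii) and (iv), their $L^{p}$ norms are $O(n^{-1/2})$ and
$O(\tau^{-1/2})$ respectively, uniformly in $q$. In particular,
\[
R_{3}=O(n^{-\delta/2}+\tau^{-\delta/2}).
\]

For $R_{2}$, write $V_{N}=\sum_{q}(\alpha_{q}^{2}+\beta_{q}^{2})+2\sum
_{q}\alpha_{q}\beta_{q}$. The first sum tends to $v$ in probability by
Conditions \ref{C2}(i) and \ref{C3}, and it is bounded in $L^{p/2}$ by the
triangle inequality. By (F3) it tends to $v$ in $L^{1}$, which also shows that
$v$ is non-negative and integrable. The second sum has at most $T$ non-zero
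terms, those with $i=1$ and $1\leq t\leq T$. Each has $L^{1}$ norm
$O((n\tau)^{-1/2})$ by the Cauchy-Schwarz inequality. Hence $R_{2}
\rightarrow0$.

The $\alpha_{q}$ contribute nothing to $R_{1}$, by Condition \ref{C1}(v). For
the $\beta_{q}$, recall that $q(t,1)-1=q(t-1,n)$, and use part (vi) of
Condition \ref{C1} when $t>T$, part (iv) when $0\leq t\leq T$, and part (vii)
when $t<0$. The sample contains at most $\tau$ negative dates, and the bound
in (vii) decreases in $|t|$. Therefore
\[
R_{1}\leq O(\tau^{-1/2})\Big(T+1+\sum_{m=1}^{\tau}m^{-(1+\delta)/2}
\Big)=O(\tau^{-\delta/2}).
\]
Lemma \ref{L1} now gives
\begin{equation}
E[1_{A}e^{\im S_{N}}]\rightarrow E[1_{A}e^{-v/2}]\qquad\text{for all }A\in
\CC.\label{fidi}
\end{equation}

\subparagraph{(b) Tightness}

In (a), let one $\lambda_{j}$ with $j\geq1$ be the $l$-th coordinate vector,
and let all the other $\lambda$'s be zero. The partial sums $S_{q}$ then run
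through the values of the $l$-th coordinate of $X_{n\tau}^{\nu}(r)-X_{n\tau
}^{\nu}(r_{j-1})$ for $r\in[r_{j-1},r_{j}]$. Also $v\leq M/k$, by Condition
\ref{C2}(ii) and (iii). Apply Lemma \ref{L2} and add the bounds for the
$kk_{\rho}$ choices of $(j,l)$. Since $X_{n\tau}^{y}$ does not depend on $r$,
\begin{equation}
\limsup_{n,\tau}P\big(\Vert X_{n\tau}-\pi_{k}X_{n\tau}\Vert_{\infty
}>\varepsilon\big)\leq\frac{6k_{\rho}M^{2}}{k\varepsilon^{4}}.\label{osc}
\end{equation}

\subparagraph{(c) Passage to the Limit}

Conditionally on $\CC$, the matrices $\Omega_{y}$ and $\dot{\Omega}_{\nu}(s)$
are fixed and $(W_{y},W_{\nu})$ is still a standard Brownian motion. By (F4),
$B$ has continuous paths, and $B_{y}(1),\Delta_{1}B_{\nu},\ldots,\Delta
_{k}B_{\nu}$ are conditionally independent centered Gaussian vectors with
covariances $\Omega_{y},\Delta_{1}\Omega_{\nu},\ldots,\Delta_{k}\Omega_{\nu}$.
Their joint conditional characteristic function at $(\lambda_{0}
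,\ldots,\lambda_{k})$ is thus $e^{-v/2}$.

Fix $A\in\CC$ with $P(A)>0$, and let $E_{A}$ denote expectation under
$P(\,\cdot\mid A)$. By (\ref{fidi}) and (F1), under this measure
\[
(X_{n\tau}^{y},\Delta_{1}X_{n\tau}^{\nu},\ldots,\Delta_{k}X_{n\tau}^{\nu
})\overset{d}{\rightarrow}(B_{y}(1),\Delta_{1}B_{\nu},\ldots,\Delta_{k}B_{\nu
}).
\]
As $X_{n\tau}^{\nu}(0)=B_{\nu}(0)=0$, the step functions $\pi_{k}X_{n\tau}$
and $\pi_{k}B$ are the images of these two vectors under the same continuous
map into $D$. Let $f:D\rightarrow\R$ satisfy $|f|\leq1$ and $|f(x)-f(y)|\leq
d(x,y)$. Then $E_{A}f(\pi_{k}X_{n\tau})\rightarrow E_{A}f(\pi_{k}B)$. Using
$d(x,y)\leq\Vert x-y\Vert_{\infty}$ and (\ref{osc}), we get
\[
\limsup_{n,\tau}\big|E_{A}f(X_{n\tau})-E_{A}f(B)\big|\leq\varepsilon
+\frac{12k_{\rho}M^{2}}{k\varepsilon^{4}P(A)}+E_{A}\big|f(\pi_{k}
B)-f(B)\big|.
\]
Let $k\rightarrow\infty$ and then $\varepsilon\rightarrow0$. The last term
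vanishes by bounded convergence, because the paths of $B$ are uniformly
continuous. By (F2), $E_{A}f(X_{n\tau})\rightarrow E_{A}f(B)$ for every
bounded continuous $f$. This is (\ref{stable}) for $\zeta=1_{A}$, the case
$P(A)=0$ being trivial. Every bounded $\CC$-measurable $\zeta$ is a uniform
limit of linear combinations of such indicators, so (\ref{stable}) holds in
general.\ \rule{0.5em}{0.5em}

\subsection{Proof of Corollary \ref{Cor}\label{app-cor}}

With $k=1$, step (a) uses Condition \ref{C2} only through part (i) at $r=1$.
For $\lambda=(\lambda_{0}^{\prime},\lambda_{1}^{\prime})^{\prime}$, relation
(\ref{fidi}) reads
\[
E\big[1_{A}e^{\im\lambda^{\prime}X_{n\tau}(1)}\big]\rightarrow E\big[1_{A}
e^{-\lambda^{\prime}\Omega\lambda/2}\big]=E\big[1_{A}e^{\im\lambda^{\prime
}\Omega^{1/2}W}\big].
\]
Apply (F1) under $P(\,\cdot\mid A)$, and pass from indicators to bounded
$\zeta$ as at the end of step (c).\ \rule{0.5em}{0.5em}

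\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous, D. (1989): ``Stopping times and tightness II,'' \emph{Annals of
Probability} 17, 586--595.

\item Bick, A. (1995): ``Quadratic-variation-based dynamic strategies,''
\emph{Management Science} 41, 722--732.

\item Billingsley, P. (1968): \emph{Convergence of Probability Measures}.
Wiley.

\item Brasoveanu, A. (2027): ``A central limit theorem for the number of
distinct partial sums of a random ordering of a finite abelian group,''
arXiv:2612.43290.

\item Brown, B. M. (1971): ``Martingale central limit theorems,'' \emph{Annals
of Mathematical Statistics} 42, 59--66.

\item Chaumont, L., and L. Vostrikova (2009): ``Reflection principle and Ocone
martingales,'' \emph{Stochastic Processes and their Applications} 119,
3816--3833.

\item Eagleson, G. K. (1975): ``Martingale convergence to mixtures of
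infinitely divisible laws,'' \emph{Annals of Probability} 3, 557--562.

\item Hahn, J., G. Kuersteiner, and M. Mazzocco (2016): ``Central limit theory
for combined cross-section and time series with an application to aggregate
productivity shocks,'' arXiv:1610.01697, revised version.

\item Hahn, J., G. Kuersteiner, and M. Mazzocco (2019): ``Joint time series
and cross-section limit theory under mixingale assumptions,''
arXiv:1903.04655.

\item Hall, P., and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its
Application}. Academic Press.

\item H\"{a}usler, E., and H. Luschgy (2015): \emph{Stable Convergence and
Stable Limit Theorems}. Springer.

\item Jacod, J., and A. N. Shiryaev (2003): \emph{Limit Theorems for
Stochastic Processes}, 2nd ed. Springer.

\item Kuersteiner, G. M., and I. R. Prucha (2013): ``Limit theory for panel
data models with cross sectional dependence and sequential exogeneity,''
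\emph{Journal of Econometrics} 174, 107--126.

\item Lindeberg, J. W. (1922): ``Eine neue Herleitung des Exponentialgesetzes
in der Wahrscheinlichkeitsrechnung,'' \emph{Mathematische Zeitschrift} 15,
211--225.

\item McLeish, D. L. (1974): ``Dependent central limit theorems and invariance
principles,'' \emph{Annals of Probability} 2, 620--628.

\item R\'{e}millard, B., and J. Vaillancourt (2023): ``Central limit theorems
for martingales-I: continuous limits,'' arXiv:2301.07267.

\item R\'{e}nyi, A. (1963): ``On stable sequences of events,''
\emph{Sankhy\={a} A} 25, 293--302.

\item Rootz\'{e}n, H. (1983): ``Central limit theory for martingales via
random change of time,'' Preprint 1983 No.\ 5, Institute of Mathematical
Statistics, University of Copenhagen.

\item Shafer, G., and V. Vovk (2001): \emph{Probability and Finance: It's Only
a Game!} Wiley.

\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge
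University Press.

\item Whitt, W. (2007): ``Proofs of the martingale FCLT,'' \emph{Probability
Surveys} 4, 268--302.
\end{list}

\end{document}
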